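# Stochastic Gradients, Lost Samples and Statistical Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass stochastic gradient methods match the empirical risk minimizer to first order, but their best possible second-order error has been unknown. The best previous bounds are $n^{-3/2}$ in mean square and $n^{-3/4}$ in root mean square, using two gradients per sample. We determine the optimal second-order term, including its constant, for every budget of $\kappa+o(1)$ gradients per sample. On smooth strongly convex problems in $\mathbb R^d$, the minimax excess risk is
$$\frac{\operatorname{tr}(H^{-1}\Sigma)}{2n}+\big(\Gamma(\kappa)+o(1)\big)\frac{\log n}{2n^2},$$
where $H$ is the Hessian and $\Sigma$ the gradient covariance at the optimum. The constant $\Gamma(\kappa)$ measures how much of the sample Hessian cannot be predicted from the gradients. For likelihood losses, $\Gamma(1)$ is Efron's squared statistical curvature. Under nondegenerate noise, $\Gamma(\kappa)$ vanishes exactly when $\kappa\ge d+1$. One method attains the bound without knowing the horizon or the noise distribution. The lower bound allows adaptive queries, unlimited memory and a known horizon.

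## 1 Introduction

Many learning systems see each example once. They evaluate a few gradients on it, update a model and move on. The natural benchmark is the empirical risk minimizer (ERM), which keeps all the examples. Averaged stochastic gradient descent (SGD) has the same limiting distribution as the ERM (Polyak and Juditsky, 1992), so any statistical cost of working with gradients appears in the next term of the risk.

We study this term for arbitrary one-pass methods. A method may query each sample at several points, subject to an average budget of $\kappa$ gradients per sample. This model covers SGD as well as variance-reduced and extrapolated methods. How small can the second-order term be, and how does it depend on $\kappa$?

We answer both questions exactly. The ERM effectively uses the gradient of every sample at the optimum. A one-pass method must query sample $t$ at distance about $t^{-1/2}$ from the optimum, and can correct for this only as far as it can predict that sample's Hessian. With $k$ gradients, this costs $\Gamma_k/t$, where $\Gamma_k$ is a residual curvature. We prove that no method avoids these costs, and we construct one that pays nothing more. Its second-order excess risk is $O(n^{-2}\log n)$ with only $n+o(n)$ gradients.

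**Related Work.** For averaged SGD, Moulines and Bach (2011) bound the second-order term by $n^{-2/3}$ in root mean square, and Gadat and Panloup (2023) by $n^{-5/4}$ in mean square. Frostig et al. (2015) match the ERM to first order by variance reduction. ROOT-SGD (Li et al., 2022) attains $n^{-3/2}$ in mean square. Richardson–Romberg extrapolation (Sheshukova et al., 2025) attains $n^{-3/4}$ in root mean square, an exponent described as best known rather than optimal (see also Suvorikova et al., 2026). The lower bounds of Duchi and Ruan (2021) concern the first-order term, and those of Belomestny et al. (2026) concern averaged SGD.

Statistical curvature is due to Efron (1975). Liu and Ihler (2014) show that it is the exact cost of merging local maximum likelihood estimates. Our lower bound uses their projection technique, which bounds the error of any procedure by the conditional variance of the efficient estimator given what the procedure observes. We combine it with Gaussian conditioning under adaptive queries (as in Braverman et al., 2020) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The logarithmic growth of the total squared query error goes back to Lai and Robbins (1979).

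Our method transports gradients with approximate Hessians, as in Gower et al. (2018). It removes their bias using a small, fully measured subsample, as in prediction-powered inference (Angelopoulos et al., 2023).

## 2 Problem Setting

Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $\theta^*$ minimize $F(\theta)=\mathbb E f(\theta;\xi)$ over $\mathbb R^d$. Write
$$\varepsilon=\nabla f(\theta^*;\xi),\qquad A=\nabla^2 f(\theta^*;\xi),\qquad H=\mathbb EA,\qquad A^\circ=A-H,$$
$$\Sigma=\mathbb E\varepsilon\varepsilon^T,\qquad V=H^{-1}\Sigma H^{-1}.$$
Let $C$ be the covariance of $(\varepsilon,A)$ in $\mathbb W=\mathbb R^d\times\mathrm{Sym}_d$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $|x|_*^2=x^TH^{-1}x$. We consider two levels of smoothness.

**(A1)** $F$ is $\mu$-strongly convex, $|\theta^*|\le L$, and $f(\cdot;\xi)$ is twice continuously differentiable. There are constants $L_p$ for all $p\ge2$, with $L_2\le L$, such that for all $\theta,\theta'$,
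$$\|\varepsilon\|_p\le L_p,\qquad \|\nabla^2f(\theta;\xi)\|_p\le L_p,\qquad \|\nabla^2f(\theta;\xi)-\nabla^2f(\theta';\xi)\|_p\le L_p|\theta-\theta'|.$$

**(A2)** $\nabla^3F$ is $L$-Lipschitz.

In round $t$, a *one-pass method* makes $k_t\ge0$ calls to $\theta\mapsto\nabla f(\theta;\xi_t)$ and then loses access to $\xi_t$. Each call may depend on a random seed and on all earlier answers. After $n$ rounds the method outputs $\hat\theta_n$. It has *budget* $\kappa\ge1$ if, for some fixed sequence $r(t)=o(t)$,
$$\mathbb E(k_1+\dots+k_t)\le\kappa t+r(t)\qquad\text{for all }t\le n.\tag{1}$$

Let $M_n=\sum_{t\le n}\varepsilon_t$. The first-order expansion of the ERM is $\theta^*-H^{-1}M_n/n$. We measure the second-order error both by the distance to this expansion and by the excess risk:
$$R_n=nH(\hat\theta_n-\theta^*)+M_n,\qquad \Delta_n=\mathbb E|R_n|_*^2,$$
$$\mathcal D_n=2n^2\,\mathbb E[F(\hat\theta_n)-F(\theta^*)]-n\operatorname{tr}(H^{-1}\Sigma).$$
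The best earlier rates correspond to order $\sqrt n$ on this scale. The ratio $\mathcal D_n/\operatorname{tr}(H^{-1}\Sigma)$ is asymptotically the number of samples lost, in the sense of Hodges and Lehmann (1970).

## 3 Exactness with $d+1$ Gradients

We start with a case in which nothing is lost.

**Proposition 3.1.** *If every $f(\cdot;\xi)$ is quadratic, a one-pass method with $d+1$ calls per sample can compute the ERM whenever it exists.*

*Proof.* Each sample gradient is affine, so its values at $d+1$ affinely independent points determine it. Add these affine maps and find a root. ∎

With fewer calls, the method learns the gradient only on a proper affine subspace, which it must choose before it knows $\theta^*$. The next section computes the cost of this restriction.

## 4 Information Loss in One-Pass Learning

### 4.1 Residual Curvature

Near $\theta^*$, $k$ calls essentially reveal $\varepsilon$ and the action of $A$ on $k-1$ directions. The rest of $A$ has to be predicted.

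**Definition 4.1 (Residual Curvature).** For $1\le k\le d+1$, a *$k$-call rule* is a pair $\pi=(U,B)$. Here $U\in\mathbb R^{d\times(k-1)}$ has orthonormal columns, and $B:\mathbb R^d\times\mathbb R^{d\times(k-1)}\to\mathbb R^{d\times d}$ is linear. Its residual and its loss are
$$\tilde A_\pi=A^\circ-B(\varepsilon,A^\circ U),\qquad \ell(\pi)=\mathbb E\operatorname{tr}\big(H^{-1}\tilde A_\pi V\tilde A_\pi^T\big).$$
Let $\Gamma_k$ be the infimum of $\ell$ over $k$-call rules. For $\kappa\ge1$, let
$$\Gamma(\kappa)=\min\Big\{\sum_kp_k\Gamma_k:\ p\text{ a probability vector},\ \sum_kkp_k\le\kappa\Big\}.$$

These quantities depend on the problem only through $(H,C)$. The function $\Gamma$ is convex, nonincreasing and piecewise linear, and $\Gamma(d+1)=0$.

For a well-specified negative log-likelihood, $H=\Sigma$ is the Fisher information. Then $\Gamma_1$ is the normalized variance of the Hessian after linear regression on the score. This is Efron's $\gamma^2$, in its trace form when $d>1$.

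**Example 4.2 (Isotropic Noise).** Let $H=\Sigma=I$. Suppose the entries $A^\circ_{ij}$, $i\le j$, are uncorrelated with each other and with $\varepsilon$, with variance $\sigma^2$ off the diagonal and $2\sigma^2$ on it. For any $U$, the best residual is the block of $A^\circ$ on the orthogonal complement of $U$. Hence
$$\Gamma_k=\sigma^2(d-k+1)(d-k+2),$$
and $\Gamma(\kappa)$ interpolates these values linearly.

### 4.2 Lower Bound

Gaussian noise is least favorable for given $(H,C)$. Fix $H_0\succ0$ and $C\succ0$. For $m=(\bar b,H)\in\mathbb W$ with $H\succ0$, consider the problem
$$f(\theta;\Xi)=\tfrac12\theta^TA\theta+b^T\theta,\qquad \Xi=(b,A)\sim\mathcal N(m,C).\tag{2}$$
At $m_0=(0,H_0)$, this problem has Hessian $H_0$ and noise covariance $C$. It satisfies (A1) and (A2) uniformly near $m_0$.

**Theorem 4.3 (Lower Bound).** *Let $\Gamma$ be computed from $(H_0,C)$. For every neighborhood $\mathcal M$ of $m_0$ and every sequence of methods satisfying (1), which may depend on $n$, $H_0$ and $C$,*
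$$\liminf_{n\to\infty}\ \sup_{m\in\mathcal M}\frac{\Delta_n}{\log n}\ge\Gamma(\kappa),\qquad \liminf_{n\to\infty}\ \sup_{m\in\mathcal M}\frac{\mathcal D_n}{\log n}\ge\Gamma(\kappa).$$
*Moreover, $\Gamma(\kappa)>0$ if and only if $\kappa<d+1$.*

*Sketch of Proof.* $\Delta_n$ is at least the conditional variance of $M_n$ given all the answers, and this variance is a sum over rounds. Even complete knowledge of the first $t$ samples leaves uncertainty $V/t$ about $\theta^*$. Round $t$ therefore contributes at least about $\Gamma_{k_t}/t$. Integration by parts shows that $\mathcal D_n$ and $\Delta_n$ agree to leading order on average over $m$. Appendix A gives the full proof. ∎

### 4.3 An Optimal Method

The method replaces each sample gradient by an affine surrogate. Surrogate $t$ has bias of order roughly $1/t$. Left alone, these biases can add up to $\log n$ and contribute $\log^2n$ to the error. We cancel them by repeating old queries on a vanishing fraction of the later samples.

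Let $\omega_t=\lceil\sqrt{\log(t+2)}\rceil$ and $\lambda_t=\log\log(t+16)$. The *probe rounds* are $s_i=i\omega_i$ for $i\ge1$. Let $\tau(1)\le\tau(2)\le\cdots$ list each positive integer $t$ exactly $\omega_t$ times, and put $v_i=1/\omega_{\tau(i)}$.

**Replay Method.** The input is a sequence of rules $\pi_t=(U_t,B_t)$. Start with anchor $z_1=0$, pilot $y_1=0$ and $\hat H_1=0$. For a sample $\xi$, let $g_t(\xi)=\nabla f(z_t;\xi)$. Let $D_t(\xi)$ have columns $t[\nabla f(z_t+u/t;\xi)-g_t(\xi)]$, where $u$ runs over the columns of $U_t$. Define
$$\hat A_t(\xi)=\hat H_t+B_t\big(g_t(\xi),\,D_t(\xi)-\hat H_tU_t\big),\qquad G_t(\theta;\xi)=g_t(\xi)+\hat A_t(\xi)(\theta-z_t).$$
Round $n$ has four steps.

1. Compute $G_n(\cdot;\xi_n)$.
2. If $n=s_i$, do the following, using at most $2d+3$ further calls on $\xi_n$.
   - Compute the full difference matrix $A_n^\sharp$, defined as $D_n(\xi_n)$ with $U=I$. Put $G_n^\sharp(\theta)=g_n(\xi_n)+A_n^\sharp(\theta-z_n)$.
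   - Replay round $\tau(i)$ by computing $G_{\tau(i)}(\cdot;\xi_n)$.
   - Let $y_{i+1}$ be the projection of $y_i-\frac{2}{\mu i}\nabla f(y_i;\xi_n)$ onto $\{|\theta|\le L\}$.
3. Form the affine map
$$\Psi_n(\theta)=\sum_{t\le n}G_t(\theta;\xi_t)-\sum_{i:\,s_i\le n}v_i\big[G_{\tau(i)}(\theta;\xi_{s_i})-G^\sharp_{s_i}(\theta)\big].$$
If it has a unique root, and this root is within $n^{-2/5}$ of the current pilot, output the root as $\hat\theta_n$. Otherwise output the pilot.
4. Set $z_{n+1}=\hat\theta_n$. If there have been $I$ probes, let $\hat H_{n+1}$ be the average of $A^\sharp_{s_i}$ over $I/2<i\le I$, or $0$ if $I=0$.

The probes use $O(dn/\sqrt{\log n})$ calls in the first $n$ rounds. No sample is revisited.

**Theorem 4.4.** *Assume (A1).*

*(1). For any deterministic rules with $|B_t|\le\lambda_t$, the Replay Method satisfies*
$$\Delta_n=\sum_{t\le n}\frac{\ell(\pi_t)}{t}+O\big((\log n)^{4/5}\big).$$
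*If (A2) also holds, $\mathcal D_n$ has the same expansion. The constants depend only on $d,\mu,L$ and $(L_p)$.*

*(2). For every $\kappa\ge1$ there is a method with budget $\kappa$, knowing only $d,\mu,L$, such that $\Delta_n=(\Gamma(\kappa)+o(1))\log n$ on every problem. If (A2) also holds, then*
$$\mathbb EF(\hat\theta_n)-F(\theta^*)=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2n}+\big(\Gamma(\kappa)+o(1)\big)\frac{\log n}{2n^2}.$$

*(3). This method attains both bounds of Theorem 4.3 in the limit as $\mathcal M$ shrinks to $m_0$.*

*Proof.* See Appendices B and C. ∎

Under (A1) alone, the triangle inequality gives
$$\|H(\hat\theta_n-\theta^*)\|_2\le\sqrt{\operatorname{tr}\Sigma/n}+O\big(\sqrt{\log n}/n\big),$$
in place of the earlier $n^{-3/4}$. For a well-specified likelihood satisfying (A1) and (A2), the method with $\kappa=1$ loses $(\gamma^2/d+o(1))\log n$ samples.

## 5 Scope and Practical Issues

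**Minimax optimality.** The upper bound holds for each problem. The lower bound is a local minimax statement for Gaussian problems with the same $(H,C)$, assuming $C\succ0$. Special structure can permit a smaller loss. In least squares, for example, the sample Hessian has rank one, and two adaptive calls generically determine it.

**The budget.** Condition (1) constrains every prefix of the stream. The lower bound thus covers all methods with at most $\kappa$ calls per sample, but not those that spend a total allowance of $\kappa n$ early. The upper bound uses the freedom to make extra calls on rare samples.

**Computation.** The results concern samples and gradient calls. The Replay Method solves linear systems and stores past anchors, rules and Hessian estimates, whereas ROOT-SGD needs only $O(d)$ memory. We also assume moments of all orders and do not track how the lower-order terms depend on $d$ or the condition number.

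## 6 Conclusion and Future Directions

The optimal second-order excess risk of one-pass gradient methods is $\Gamma(\kappa)\log n/(2n^2)$. This gives the exact trade-off between gradient calls and lost samples, from Efron's curvature at $\kappa=1$ to zero at $\kappa=d+1$. Natural next questions are the sharp constant under a memory constraint, and the instance-optimal constant when nonlinear prediction of the Hessian is allowed.

## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic (2023). Prediction-powered inference. *Science*.
- D. Belomestny, A. Naumov, S. Samsonov (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- J. Duchi, F. Ruan (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.*
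- B. Efron (1975). Defining the curvature of a statistical problem. *Ann. Statist.*
- R. Frostig, R. Ge, S. Kakade, A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- S. Gadat, F. Panloup (2023). Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stoch. Process. Appl.*
- R. Gill, B. Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- R. Gower, N. Le Roux, F. Bach (2018). Tracking the gradients using the Hessian. *AISTATS*.
- J. Hodges, E. Lehmann (1970). Deficiency. *Ann. Math. Statist.*
- T. L. Lai, H. Robbins (1979). Adaptive design and stochastic approximation. *Ann. Statist.*
- C. J. Li, W. Mou, M. Wainwright, M. Jordan (2022). ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*.
- Q. Liu, A. Ihler (2014). Distributed estimation, information loss and exponential families. *NIPS*.
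- E. Moulines, F. Bach (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NIPS*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- B. Polyak, A. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, S. Samsonov (2025). Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. *ICLR*.
- A. Suvorikova, D. Dvinskikh, Y. Dorn, A. Gasnikov (2026). When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.

## A Lower Bound

**Notation.** Regard $\Xi=(b,A)$ as a $d\times(d+1)$ matrix. A call at $\theta$ returns $\Xi(1,\theta)$, and $\varepsilon=\Xi w^*$ with $w^*=(1,\theta^*)$. Let $e_0=(1,0)$, and let $V_0$ be the value of $V$ at $m_0$.

For a subspace $E\subseteq\mathbb R^{d+1}$, let $\Xi^E$ be $\Xi$ minus its conditional mean given its restriction to $E$. The law of $\Xi^E$ does not depend on $m$. With $\zeta\sim\mathcal N(0,V_0)$, define
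$$q_E(w)=\mathbb E\big[(\Xi^Ew)^TH_0^{-1}\Xi^Ew\big],\qquad \gamma(E)=\mathbb E\,q_E\big((0,\zeta)\big).$$

**Lemma A.1.**

*(1). There is $c>0$ such that $q_E(w)\ge c\operatorname{dist}(w,E)^2$ for all $E$ and $w$.*

*(2). For each $\eta\in(0,1)$ there is $r_0\in(0,1)$ such that $\operatorname{dist}(e_0,E)\le r_0$ implies $\gamma(E)\ge(1-\eta)\Gamma_{\dim E}$.*

*(3). $\Gamma_k>0$ for $k\le d$.*

*Proof.* (1). Write $\Xi=\Xi'+\sqrt{\lambda_{\min}(C)}\,W$, where $W$ is standard Gaussian in $\mathbb W$ and independent of $\Xi'$. Conditioning also on $\Xi'$ can only reduce the expected conditional variance. What remains random is the projection of $W$ onto $\{X\in\mathbb W:X|_E=0\}$.

For $w\notin E$, let $\nu=(\nu_0,\nu')$ be the unit vector along the component of $w$ orthogonal to $E$. Let $u=\nu'/|\nu'|$, or any unit vector if $\nu'=0$. Then $X=u\nu^T$ lies in $\mathbb W$, because $u\nu'^T$ is symmetric. It has norm one, vanishes on $E$, and satisfies $|Xw|=\operatorname{dist}(w,E)$. The component of $W$ along $X$ gives the bound.

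(2). If $\operatorname{dist}(e_0,E)<1$, then $E=\operatorname{span}(1,z)\oplus(\{0\}\times\operatorname{range}U)$, where $U$ has $\dim E-1$ orthonormal columns and $U^Tz=0$. Moreover, $\operatorname{dist}(e_0,E)^2=|z|^2/(1+|z|^2)$.

The restriction of $\Xi$ to $E$ is $(b+Az,AU)$, and the conditional mean of $A$ is affine in this pair. So $\gamma(E)$ equals the loss of some rule $(U,B)$, computed with $H_0$ and $V_0$ but with the covariance $C_z$ of $(b+Az,A)$ in place of $C$. For a fixed rule, this loss has the form $\operatorname{tr}(QC_z)$ with $Q\succeq0$. Since $C\succ0$, we have $C_z\succeq(1-\eta)C$ for small $z$, and the claim follows.

(3). Take $z=0$. The conditional mean is the best predictor, so part (1) gives
$$\ell(U,B)\ge\gamma(E)\ge c\,\mathbb E\operatorname{dist}(\zeta,\operatorname{range}U)^2\ge c\,\lambda_{\min}(V_0).\qquad∎$$

**Proof of Theorem 4.3.** The last assertion follows from Lemma A.1(3) and $\Gamma_{d+1}=0$.

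Fix $\eta\in(0,1)$ and take $r_0$ from the lemma. Choose a closed ball in $\mathcal M$ around $m_0$ on which
$$|\theta^*|\le r_0/2,\qquad H^{-1}\succeq(1-\eta)H_0^{-1},\qquad V\succeq(1-\eta/2)V_0.$$
Let $\rho$ be a $C^1$ density that is positive exactly on the interior of the ball and has $\int|\nabla\rho|^2/\rho<\infty$. Draw $m$ from $\rho$, and write $\bar\Delta_n$ and $\bar{\mathcal D}_n$ for the averages over $m$.

*(i) Projection.* Let $E_t$ be the span of the vectors $(1,\theta)$ queried in round $t$, so $\dim E_t\le k_t$. Each call reveals a linear function of one sample, chosen from the seed and the earlier answers. By induction over calls, given $m$, the seed and all answers, the samples are independent Gaussians, and $\Xi_t$ has the covariance of $\Xi^{E_t}$. Under this conditioning, $R_n$ is a constant plus $\sum_t\Xi_tw^*$. Hence
$$\bar\Delta_n\ge(1-\eta)\sum_{t\le n}\mathbb E\,q_{E_t}(w^*).\tag{3}$$

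*(ii) One round.* Let $\mathcal F_t$ be generated by the seed and $\Xi_1,\dots,\Xi_t$. Both $E_t$ and $k_t$ are $\mathcal F_t$-measurable. The derivative of $\theta^*(m)=-H^{-1}\bar b$ is
$$\dot\theta(m)[(db,dA)]=-H^{-1}(db+dA\,\theta^*).$$
Thus $\dot\theta(m)[\Xi-m]=-H^{-1}\varepsilon$ and $\dot\theta C\dot\theta^T=V$.

Let $\bar\Xi_t$ be the sample mean. The posterior density of $u=\sqrt t(m-\bar\Xi_t)$ is proportional to $\rho(\bar\Xi_t+u/\sqrt t)\exp(-u^TC^{-1}u/2)$. Almost surely, $\bar\Xi_t\to m$ and $\rho(m)>0$. Since $\rho$ is bounded and $\theta^*(\cdot)$ is smooth on the ball, dominated convergence gives $t\operatorname{Cov}(\theta^*\mid\mathcal F_t)\to V(m)$ almost surely. So the event
$$\Omega_t=\{t\operatorname{Cov}(\theta^*\mid\mathcal F_t)\succeq(1-\eta)V_0\}$$
has probability tending to one. This event does not depend on the method.

Take a supporting line of $\Gamma$ at $\kappa$. It gives $\alpha,\beta\ge0$ with $\alpha-\beta\kappa=\Gamma(\kappa)$ and $\alpha-\beta k\le\Gamma_k$ for all $k$. There are two cases.

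- If $\operatorname{dist}(e_0,E_t)>r_0$, then $q_{E_t}(w^*)\ge cr_0^2/4\ge\alpha/t$ for $t$ beyond some constant $t_0$.
- Otherwise, on $\Omega_t$,
$$\mathbb E[q_{E_t}(w^*)\mid\mathcal F_t]\ge(1-\eta)\gamma(E_t)/t\ge(1-\eta)^2(\alpha-\beta k_t)/t.$$

Since $q_E\ge0$, it follows that for $t\ge t_0$,
$$\mathbb E\,q_{E_t}(w^*)\ge(1-\eta)^2\,\frac{\alpha-\beta\,\mathbb Ek_t-\alpha\,\mathbb P(\Omega_t^c)}{t}.$$
Summation by parts in (1) gives $\sum_{t\le n}\mathbb Ek_t/t\le(\kappa+o(1))\log n$. By (3),
$$\bar\Delta_n\ge\big((1-\eta)^3\Gamma(\kappa)-o(1)\big)\log n.\tag{4}$$

*(iii) Excess risk.* For quadratic $F$ we have $2n^2(F(\hat\theta_n)-F(\theta^*))=|R_n-M_n|_*^2$. If $\bar\Delta_n=\infty$, then $\bar{\mathcal D}_n=\infty$ too. Otherwise,
$$\bar{\mathcal D}_n=\bar\Delta_n-2\,\mathbb E[M_n^TH^{-1}R_n].$$
Let $p_m$ be the joint density of the samples, and let $K=\dot\theta(m)C$. Then $H^{-1}M_n=-K\nabla_m\log p_m$. Integrating by parts in $m$, with the samples and seed fixed, gives
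$$\mathbb E[M_n^TH^{-1}R_n]=\mathbb E\big[R_n^T(K\nabla\log\rho+\operatorname{div}K)\big]+\mathbb E\operatorname{tr}(K^T\partial_mR_n),$$
where the divergence is taken row by row. All terms are integrable by Cauchy–Schwarz. The first term on the right is $O(\bar\Delta_n^{1/2})$.

For the second, differentiate $R_n=nH\hat\theta_n+n\bar b+\sum_t(b_t+A_t\theta^*)$ to get
$$\partial_mR_n[(db,dA)]=dA\,H^{-1}(R_n-M_n)+\sum_{t\le n}(A_t-H)\,\dot\theta(m)[(db,dA)].$$
Both $M_n$ and $\sum_t(A_t-H)$ have mean zero given $m$, so this term is also $O(\bar\Delta_n^{1/2})$.

Therefore $\bar{\mathcal D}_n\ge\bar\Delta_n-O(\bar\Delta_n^{1/2})$, and (4) holds for $\bar{\mathcal D}_n$ as well. A supremum is at least an average, and $\eta$ was arbitrary. ∎

## B Proof of Theorem 4.4 (1)

**Notation.** Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and put
$$\delta_t=z_t-\theta^*,\qquad h_t=|\delta_t|+|\hat H_t-H|+1/t.$$
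Thus $\delta_{n+1}=\hat\theta_n-\theta^*$.

In this appendix, $\lesssim$ and $O(\cdot)$ hide factors $c\lambda_t^c$, where $t$ is the latest time involved. A bound on $\|X\|$, or an $O(\cdot)$ bound on a random term, holds in $L^p$ for every fixed $p$. Such bounds can be multiplied, by Hölder's inequality. It suffices to prove both expansions with error $O(\omega_n^{3/2})$ in this notation.

The 2-smoothness of $L^p$ (Pinelis, 1994) gives, for $p\ge2$ and random vectors with $\mathbb E[Y\mid X]=0$,
$$\|X+Y\|_p^2\le\|X\|_p^2+c_p\|Y\|_p^2.\tag{5}$$
In particular, the squared norm of a martingale is at most a constant times the sum of the squared norms of its increments.

**The schedule.** There are $\Theta(n/\omega_n)$ probes by time $n$. We have $\tau(i)<s_i$, and round $t$ is replayed at times $\Theta(t\omega_t^2)$. For $t\le n$, let
$$w_t=1-\omega_t^{-1}\#\{i:\tau(i)=t,\ s_i\le n\}\in[0,1].$$
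Then $w_t=0$ for $t\le cn/\omega_n^2$. From now on, sums over $i$ run over $s_i\le n$. We obtain
$$\sum_{t\le n}\frac{w_t}{t}\lesssim1,\qquad \sum_i\frac{v_i}{s_i}\lesssim\sum_{t\le n}\frac1{t\omega_t^2}\lesssim1,\qquad \sum_i\frac{v_i^2}{\tau(i)}\le\sum_{t\le n}\frac1{t\omega_t}\lesssim\omega_n.\tag{6}$$

### B.1 Error Decomposition

Let $\xi$ be independent of $\mathcal F_{t-1}$. By (A1), in conditional $L^p$ norm given $\mathcal F_{t-1}$,
$$g_t(\xi)=\varepsilon+A\delta_t+O(|\delta_t|^2),\qquad D_t(\xi)=AU_t+O(|\delta_t|+1/t).$$
The anchors are bounded by construction. Put $e_t(\xi)=G_t(\theta^*;\xi)-\varepsilon$ and $e_t^\sharp=G_t^\sharp(\theta^*)-\varepsilon_t$. Then
$$\hat A_t(\xi)=H+B_t(\varepsilon,A^\circ U_t)+O(h_t),\qquad e_t(\xi)=\tilde A_{\pi_t}\delta_t+O(h_t|\delta_t|),\tag{7}$$
$$A_t^\sharp=A_t+O(|\delta_t|+1/t),\qquad e_t^\sharp=O(|\delta_t|^2+|\delta_t|/t).\tag{8}$$

Let $\bar e_t$ and $\bar a_t$ be the conditional means of $e_t(\xi)$ and $\hat A_t(\xi)-H$ given $\mathcal F_{t-1}$. By (7), $|\bar e_t|\lesssim h_t|\delta_t|$ and $|\bar a_t|\lesssim h_t$.

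A replay has the same conditional mean as the original round. Hence $\Psi_n(\theta^*)=M_n+Z_n$, where $Z_n=Z^1-Z^2+Z^3+Z^4$ and
$$Z^1=\sum_{t\le n}\big(e_t(\xi_t)-\bar e_t\big),\qquad Z^2=\sum_iv_i\big(e_{\tau(i)}(\xi_{s_i})-\bar e_{\tau(i)}\big),$$
$$Z^3=\sum_{t\le n}w_t\bar e_t,\qquad Z^4=\sum_iv_ie^\sharp_{s_i}.$$
Similarly, the slope $J_n$ of $\Psi_n$ satisfies
$$\begin{aligned}J_n-nH={}&\sum_{t\le n}\big(\hat A_t(\xi_t)-H-\bar a_t\big)-\sum_iv_i\big(\hat A_{\tau(i)}(\xi_{s_i})-H-\bar a_{\tau(i)}\big)\\&+\sum_{t\le n}w_t\bar a_t+\sum_iv_i(A^\sharp_{s_i}-H).\end{aligned}\tag{9}$$
In both decompositions, the first two sums are martingales.

### B.2 The Remainder

**Lemma B.1.** *We have $\|\delta_t\|\lesssim t^{-1/2}$ and $\|h_t\|\lesssim(\omega_t/t)^{1/2}$. For every fixed $q$,*
$$R_n=-Z_n-(J_n-nH)\delta_{n+1}+O(n^{-q}).\tag{10}$$

*Proof.* Strong convexity, boundedness of the pilot and (5) give
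$$\|y_{i+1}-\theta^*\|_p^2\le(1-4/i)\|y_i-\theta^*\|_p^2+c/i^2.$$
So $\|y_i-\theta^*\|\lesssim i^{-1/2}$, and the pilot at time $n$ has error $O((\omega_n/n)^{1/2})$. Step 3 then forces $\|\delta_t\|\lesssim t^{-2/5}$.

For $t\ge3$, the matrix $\hat H_t$ averages $\Theta(t/\omega_t)$ probes taken at times $\Theta(t)$. By (8),
$$\|\hat H_t-H\|\lesssim(\omega_t/t)^{1/2}+\max_{ct\le s\le t}\|\delta_s\|.\tag{11}$$
Thus $\|h_t\|\lesssim t^{-2/5}$. Inserting these bounds in Section B.1 gives $\|Z_n\|\lesssim n^{1/5}$ and $\|J_n-nH\|\lesssim n^{3/5}$.

By Markov's inequality, the following hold except with probability smaller than any power of $1/n$:

- $|J_n/n-H|\le\mu/2$;
- the root $\theta^*-J_n^{-1}(M_n+Z_n)$ is within $n^{-2/5}/2$ of $\theta^*$;
- the pilot is within $n^{-2/5}/2$ of $\theta^*$.

On this event the root is accepted, and (10) holds with no error term. Both sides of (10) have polynomially bounded moments, so the complement contributes $O(n^{-q})$.

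Now (10) gives $\|R_n\|\lesssim n^{1/5}$, and hence $\|\delta_{n+1}\|\lesssim n^{-1/2}$. A second use of (11) bounds $h_t$. ∎

Insert these sharper bounds in Section B.1 and use (6). This gives
$$\|Z^1\|\lesssim\omega_n,\qquad \|Z^2\|+\|Z^3\|\lesssim\omega_n^{1/2},\qquad \|Z^4\|\lesssim1,\qquad \|J_n-nH\|\lesssim(n\omega_n)^{1/2}.$$
By (10),
$$R_n=-Z^1+O(\omega_n^{1/2}),\qquad \delta_{n+1}=-H^{-1}M_n/n+O(\omega_n/n).\tag{12}$$
In particular, $\mathbb E\delta_t\delta_t^T=V/t+O(\omega_tt^{-3/2})$. Since $\xi_t$ is independent of $\delta_t$, (7) gives
$$\mathbb E|e_t(\xi_t)-\bar e_t|_*^2=\ell(\pi_t)/t+O(\omega_tt^{-3/2}).$$
The increments of $Z^1$ are orthogonal, so
$$\Delta_n=\sum_{t\le n}\ell(\pi_t)/t+O(\omega_n^{3/2}).$$

### B.3 The Excess Risk

Assume (A2), and let $T=\nabla^3F(\theta^*)$. Taylor's theorem gives
$$2n^2\big(F(\hat\theta_n)-F(\theta^*)\big)=|R_n-M_n|_*^2+\tfrac{n^2}{3}T[\delta_{n+1},\delta_{n+1},\delta_{n+1}]+O(n^2|\delta_{n+1}|^4).$$
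By (12) and $\mathbb EM_n^{\otimes3}=O(n)$, the last two terms have expectation $O(\omega_n)$. Write $\chi(Y)=\mathbb E[M_n^TH^{-1}Y]$. It remains to prove
$$|\chi(R_n)|\lesssim\omega_n^{3/2}.\tag{13}$$
If $Y$ is $\mathcal F_t$-measurable, $M_n$ may be replaced by $M_t$ in $\chi(Y)$. In particular, $|\chi(Y)|\lesssim\sqrt t\,\|Y\|$.

Call an $\mathcal F_t$-measurable vector or matrix $X$ *regular at time $t$* if $X=\sum_{s\le t}a_s(\xi_s)+Y$, where the $a_s$ are deterministic centered functions and
$$\Big(\sum_s\|a_s\|^2\Big)^{1/2}\lesssim(\omega_t/t)^{1/2},\qquad \|Y\|\lesssim\omega_t^{3/2}/t.$$

**Lemma B.2.** *If a matrix $X$ is regular at time $t\le n$ and $\delta\in\{\delta_t,\delta_{t+1}\}$, then $|\chi(X\delta)|\lesssim\omega_t^{3/2}/t$.*

*Proof.* The case $t=1$ is trivial. Otherwise, replace $X$ by $\sum_sa_s$, and replace $\delta$ by its linear term from (12). This changes $X\delta$ by $O(\omega_t^{3/2}t^{-3/2})$, and so changes $\chi$ by $O(\omega_t^{3/2}/t)$.

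What remains is the expected product of three sums of independent centered terms. Only terms with three equal indices survive. Their total is at most a constant times $t^{-1}\sum_s\|a_s\|\lesssim\omega_t^{1/2}/t$. ∎

**Lemma B.3.** *The quantities $\delta_t$, $\hat H_t-H$, $\bar a_t$ and $J_t/t-H$ are regular at time $t$.*

*Proof.* For $\delta_t$, this is (12). At a probe $s$, the conditional mean of $A^\sharp_s$ is $\nabla^2F(z_s)+O(1/s)$. By (8) and (A2),
$$A_s^\sharp-H=A_s^\circ+T[\delta_s]+\eta_s+O(1/s),\tag{14}$$
where $\eta_s$ is a martingale difference with $\|\eta_s\|\lesssim s^{-1/2}$. Averaging over $\Theta(t/\omega_t)$ probes at times $\Theta(t)$ shows that $\hat H_t-H$ is regular.

Next, by the definition of $\hat A_t$,
$$\bar a_t=\hat H_t-H+B_t\big(H\delta_t,\ (T[\delta_t]+H-\hat H_t)U_t\big)+O(1/t),$$
so $\bar a_t$ is regular.

For the slope, we must split (9) into a linear part with $(\sum_s\|a_s\|^2)^{1/2}\lesssim(n\omega_n)^{1/2}$ and a remainder $O(\omega_n^{3/2})$.

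- In the first two sums, (7) gives linear terms $B_t(\varepsilon,A^\circ U_t)$ of total size $O(\sqrt n)$. The remainders are martingales of norm $O((\sum_{t\le n}\omega_t/t)^{1/2})=O(\omega_n^{3/2})$.
- In the third sum, regularity of $\bar a_t$ and the triangle inequality bound the linear part by $\sum_{t\le n}(\omega_t/t)^{1/2}\lesssim(n\omega_n)^{1/2}$. The remainder is $O(\omega_n^{3/2}\sum_tw_t/t)$.
- In the fourth sum, (14) gives the same bound for the linear part. The remainder is $O\big(\omega_n^{3/2}\sum_iv_i/s_i+(\sum_iv_i^2/s_i)^{1/2}\big)$.

By (6), all remainders are $O(\omega_n^{3/2})$. ∎

We now bound $\chi$ on each term of (10).

*The martingales.* Let $c_t=\mathbb E[\varepsilon^TH^{-1}e_t(\xi)]$ for a fresh sample $\xi$. Orthogonality of martingale increments gives $\chi(Z^1)=\sum_tc_t$ and $\chi(Z^2)=\sum_iv_ic_{\tau(i)}$. Thus $\chi(Z^1-Z^2)=\sum_tw_tc_t$. By (7) and (12),
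$$c_t=\mathbb E[\varepsilon^TH^{-1}\tilde A_{\pi_t}]\,\mathbb E\delta_t+O(\omega_t^{1/2}/t)=O(\omega_t/t).$$
By (6), $|\chi(Z^1-Z^2)|\lesssim\omega_n$.

*The uncorrected bias.* We have
$$\bar e_t=\nabla F(z_t)-(H+\bar a_t)\delta_t=\big(\tfrac12T[\delta_t]-\bar a_t\big)\delta_t+O(t^{-3/2}).$$
Lemmas B.2 and B.3 give $|\chi(\bar e_t)|\lesssim\omega_t^{3/2}/t$. By (6), $|\chi(Z^3)|\lesssim\omega_n^{3/2}$.

*The probes.* The conditional mean of $e_s^\sharp$ given $\mathcal F_{s-1}$ is $-\frac12T[\delta_s]\delta_s+O(s^{-3/2})$, which contributes $O(\omega_s^{3/2}/s)$. The centered part correlates only with $\varepsilon_s$ and contributes $O(1/s)$. By (6), $|\chi(Z^4)|\lesssim\omega_n^{3/2}$.

*The slope.* Lemmas B.2 and B.3 give $|\chi((J_n-nH)\delta_{n+1})|\lesssim\omega_n^{3/2}$.

This proves (13), and with it Theorem 4.4 (1). ∎

## C Proof of Theorem 4.4 (2) and (3)

In this appendix $O(\cdot)$ has its usual meaning. Reserve the rounds $2^{j^2}$, $j\ge1$, for tuning. There are $N=O(\sqrt{\log n})$ of them by time $n$. Run the Replay Method on the other samples, numbered consecutively.

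**Estimating the moments.** On the tuning samples, run a separate copy of the pilot recursion. At its $j$th iterate, record the gradient and the symmetrized full difference matrix with step $1/j$. As in (8), this record differs from the sample's $(\varepsilon,A)$ by $O(j^{-1/2})$ in every $L^p$. The empirical mean and covariance of the first $j$ records therefore estimate $(H,C)$ with expected error $O(j^{-1/2})$.

Project the estimate onto the compact convex set
$$\{(H,C):\ \mu I\preceq H\preceq LI,\ C\succeq0,\ \operatorname{tr}C\le2L^2\},$$
which contains the true pair. On this set, for $|B|\le\lambda_t$, the loss $\ell(\pi)$ is Lipschitz in $(H,C)$ with constant $O(\lambda_t^2)$.

**Choosing the rules.** In main round $t$, use the latest estimate to minimize $\sum_kp_k\ell(\pi^{(k)})$. The minimum is over $k$-call rules $\pi^{(k)}$ with $|B|\le\lambda_t$ and probability vectors with $\sum_kkp_k\le\kappa$. A measurable minimizer exists by compactness and continuity. Draw $\pi_t$ from this mixture. Before the first tuning round, use the one-call rule with $B=0$. Condition (1) holds with $r(t)=O(t/\sqrt{\log(t+2)})$.

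Let $\Gamma^\lambda(\kappa)$ be the true minimum under the restriction $|B|\le\lambda$. It decreases to $\Gamma(\kappa)$ as $\lambda\to\infty$. The Lipschitz bound gives
$$\Gamma(\kappa)\le\mathbb E\ell(\pi_t)\le\Gamma^{\lambda_t}(\kappa)+O\big(\lambda_t^2(\log t)^{-1/4}\big).\tag{15}$$
Hence $\mathbb E\ell(\pi_t)\to\Gamma(\kappa)$.

**Conclusion.** The rules are independent of the main samples. Condition on them, apply part (1) with $n-N$ samples, and take expectations. This gives $(\Gamma(\kappa)+o(1))\log n$ for $\Delta_{n-N}$, and under (A2) also for $\mathcal D_{n-N}$.

Counting the tuning samples changes $R$ by $O(\sqrt N)$ in $L^2$ and changes $\mathcal D$ by $O(N)$. Neither affects the coefficient of $\log n$. This proves part (2).

For part (3), fix a mixture of rules within $\eta$ of optimal at $m_0$. Its loss is continuous in $m$, and it is feasible once $\lambda_t$ is large. The error terms in (15) and in part (1) are uniform near $m_0$. So on a small enough neighborhood, both $\Delta_n$ and $\mathcal D_n$ are uniformly at most $(\Gamma(\kappa)+2\eta+o(1))\log n$, with $\Gamma$ computed at $m_0$. Let $\eta\to0$. ∎
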